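# THE RATE OF CONVERGENCE OF STOCHASTIC APPROXIMATION BY ISOTONIC REGRESSION ON A LATTICE

Claude

*Autonomous unpublished manuscript*

Mukerjee's procedure estimates the root of a regression function by sampling the lattice points next to the root of the current isotonic fit. We study it for i.i.d. additive errors having a bounded symmetric density and a finite third moment. When the regression function vanishes identically, the estimate moves on the order of $(\log n)^2$ lattice steps in $n$ stages and has the Kesten–Golosov limit law of Sinai's walk. Suppose instead that the regression function lies between two lines of positive slope through its root, that the procedure starts away from the root, and that the spacing satisfies $h\to0$ and $nh\to\infty$. Then $h$ plus the absolute error has exact order $h+n^{-2/3}h^{-1/3}+(nh\log nh)^{-1}$ in probability. In this setting the rate $n^{-1/2}$ is therefore attained when $h$ is of order $n^{-1/2}$ and lost when $h=o(n^{-1/2})$.

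**1. Introduction.** Let $m$ be an unknown function which can be observed, with error, at points chosen by the experimenter, and let $\theta$ be the point where it changes sign. If $m'(\theta)>0$, a suitably tuned Robbins–Monro recursion [16, 11] estimates $\theta$ with error of order $n^{-1/2}$. Bisection methods with comparable rates are studied in [7, 19]. These procedures require a continuum of observation points.

For observations confined to a lattice, Mukerjee [12] proposed fitting an isotonic regression to all the data and sampling next to its root $\theta_n$. He proved that the observations eventually stay between the lattice points which bracket the roots. This suggested an advantage in efficiency over up-and-down methods such as Derman's [3], which never stop visiting distant points. Dupač and Herkenrath [4] compare these two procedures with a third.

Designs which sample at the current estimate are now common in dose finding. Their theory mostly concerns convergence and its failure [1, 13]. Oron and Hoff [14] showed by simulation that they tend to settle early, often at a wrong dose. A convergence theorem does not say how long such settling lasts, or how fine the lattice should be. We know of no earlier answer to either question for Mukerjee's procedure.

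We answer both for i.i.d. additive errors with a bounded symmetric density and a finite third moment. Theorem 1 treats $m\equiv0$. The procedure then moves only about $(\log n)^2$ lattice steps in $n$ stages and spends nearly all its time near one random point. Its limit law, including the scale, does not depend on the error distribution. It is the law found by Kesten [9] and Golosov [8] for Sinai's random walk in a random environment [17].

Theorem 2 treats functions $m$ lying between two lines of positive slope through $\theta$, with a start away from $\theta$. It gives the following orders for $|\theta_n-\theta|$ on a lattice of spacing $h$.

| Spacing | Order of the error |
|---|---|
| $n^{-1/2}\ll h\ll n^{-1/4}$ | $n^{-1/2}$ |
| $n^{-1/2}(\log n)^{-3/2}\le h\ll n^{-1/2}$ | $n^{-2/3}h^{-1/3}$ |
| $n^{-1}\ll h\le n^{-1/2}(\log n)^{-3/2}$ | $(nh\log nh)^{-1}$ |

The first line also requires that $m$ be linear up to second order at $\theta$ and that $\theta$ stay in the interior of its lattice cell. Below $n^{-1/2}$, refining the lattice makes the estimate worse.

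The proofs follow the numbers of observations from one lattice point to the next. This Ray–Knight method was used by Kesten, Kozlov and Spitzer [10] for random environments and by Tóth [18] for self-interacting walks. The isotonic root can jump, so we trap its counts between two Markov chains. Sparre Andersen's theorem shows that when $m\equiv0$ these chains have the transition laws of a walk in a beta environment, an object familiar from reinforced walks [15].

**2. Model and procedure.** The lattice is $\{d_j=d_0+jh:j\in\mathbb Z\}$. We call $d_j$ *site* $j$ and $[d_g,d_{g+1}]$ *gap* $g$. An observation at site $j$ is $\mu_j+z$, where $\mu_j=m(d_j)$. We assume throughout that

(1) the errors $z$ are i.i.d., with a bounded symmetric density and $E|z|^3<\infty$.

Their variance is $\sigma^2$. Let $W_j(k)$ be the sum of the first $k$ observations at site $j$. We regard the $W_j$ as independent random walks generated in advance.

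The procedure is that of [12], started with one observation at a site $K$. After stage $n$ the visited sites form an interval $[l,r]$. Let $m_n$ be the least squares non-decreasing fit on these sites, interpolated linearly. There are three cases.

a) If $m_n>0$, then $\theta_n=d_{l-1}$, and the next stage observes site $l-1$.

b) If $m_n<0$, then $\theta_n=d_{r+1}$, and the next stage observes site $r+1$.

c) Otherwise $\theta_n$ is the root of $m_n$, and the next stage observes both ends of the gap containing it.

We call stages of type c) *double* and the others *single*. Under (1), ties have probability zero and are ignored.

Let $T_j=T_j(n)$ be the total of the observations at site $j$ through stage $n$, and put $S(g)=\sum_{j\le g}T_j$. Let $X_n$ minimize $S$ on $[l-1,r]$. The fitted values are the slopes of the greatest convex minorant of the cumulative sum diagram [2]. They are therefore negative at sites $j\le X_n$ and positive at sites $j>X_n$. Thus $\theta_n$ lies in gap $X_n$, and we say that stage $n+1$ takes place at that gap.

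Let $N_g=N_g(n)$ be the number of double stages at gap $g$ through stage $n$. At most one single stage takes place at each gap.

In the second theorem we assume that, for some $c_1,c_2>0$,

$$m(\theta)=0,\qquad c_1\le \frac{m(x)}{x-\theta}\le c_2\quad(x\ne\theta).\tag{2}$$

**3. Asymptotic results.**

*Notation.* The letters $C,c$ denote positive constants which may change from line to line. They depend only on the error law and, in Theorem 2, on $m$ and the limiting starting point. Further dependence is shown by a subscript. We write $A_n\asymp_P b_n$ if both $A_n/b_n$ and $b_n/A_n$ are bounded in probability.

THEOREM 1. *Assume* (1), *let $m\equiv0$, and start at $d_0$.*

(A) *The variables $\pi^2(\theta_n-d_0)/(h\log^2n)$ converge in distribution to the symmetric law which gives to $(x,\infty)$, $x\ge0$, the mass*

$$\Pi(x)=\frac{16}{\pi^3}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^3}\,e^{-(2k+1)^2\pi^2x/8}.$$

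(B) *For each $\eta>0$, with probability tending to one, some interval of length $\eta h\log^2n$ contains all but $n\exp(-\frac12\sqrt{\log n})$ of $\theta_1,\dots,\theta_n$.*

THEOREM 2. *Assume* (1) *and* (2). *For each $n$ run the procedure on a lattice of spacing $h=h_n$, where $h\to0$ and $nh\to\infty$. Suppose that the starting points converge to a real number other than $\theta$, and put*

$$\rho_n=h+n^{-2/3}h^{-1/3}+\frac1{nh\log(nh)}.$$

(A) *We have $h+|\theta_n-\theta|\asymp_P\rho_n$. If the run is continued on the same lattice, then $\sup_{t\ge n}|\theta_t-\theta|=O_P(\rho_n)$.*

(B) *Suppose also that $m(x)=\beta(x-\theta)+O((x-\theta)^2)$ near $\theta$, that $nh^2\to\infty$ and $nh^4\to0$, and that the fractional part of $(\theta-d_0)/h$ tends to $w\in(0,1)$. Then $\sqrt n(\theta_n-\theta)$ is asymptotically normal with mean zero and variance $\sigma^2\{w^2+(1-w)^2\}/\beta^2$.*

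Six lemmas precede the proofs. The first and the last concern the procedure, and the others concern the chains which bound it.

For $a\ge1$, let $\varphi_j(a)$ be the number of negative terms of $W_j(1),W_j(2),\dots$ before the $a$th positive term, or $\infty$ if there is no such term. Put $\varphi_j(0)=0$, and let $\varphi_j(\infty)$ be the total number of negative terms. Define $\psi_j$ in the same way with the signs exchanged. Call $k\ge1$ a *gate* of $W_j$ if $0<W_j(k)<W_j(k')$ for all $k'>k$.

LEMMA 1. *The following hold at every time $n$.*

(i) $\varphi_j(N_{j-1})\le N_j\le\varphi_j(N_{j-1}+1)$.

(ii) *If $j\le K$ and site $j-1$ has been visited, then $N_j\ge\varphi_j(N_{j-1}\vee1)$.*

(iii) *If $j\ge K$ and $\varphi_j(N_{j-1}+1)=0$, then site $j+1$ has not been visited.*

(iv) *If $W_j$ has a gate $k\le N_{j-1}(n)$, then $X_t<j$ for all $t\ge n$.*

(v) *If $a<b<b'$, then $S(b)\le\max\{S(a),S(b')\}+D_b$. Here $D_b$ is the largest absolute observation so far at sites $b$ and $b+1$, or zero if there is none.*

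*The mirror images of these statements also hold. For example, $\psi_j(N_j)\le N_{j-1}\le\psi_j(N_j+1)$.*

PROOF. For $k\ge1$, observation $k+1$ at site $j$ belongs to a double stage at gap $j-1$ or gap $j$. The chosen gap minimizes $S$, so it is $j-1$ if $W_j(k)>0$ and $j$ if $W_j(k)<0$. Hence exactly $N_{j-1}$ of the first $N_{j-1}+N_j$ terms of $W_j$ are positive. This proves (i). Note also that $T_j=W_j(N_{j-1}+N_j+1)$ at a visited site.

In (ii), just before the first visit to $j-1$ we have $N_{j-1}=0$ and $T_j>0$, so $N_j=\varphi_j(1)$. Since $N_j$ never decreases, (ii) follows from (i). In (iii), $T_j$ has never been negative, whereas a first visit to $j+1$ requires $T_j<0$.

In (iv), observation $k+1$ at site $j$ has been taken, and just before it $X=j-1$. At that time $S(g)-S(j-1)>0$ for all $g\ge j$. As long as $X<j$, no site beyond $j$ is observed, and $T_j$ never falls below $W_j(k)$. These differences therefore stay positive, and $X<j$ persists.

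We prove (v) by induction. It holds after the first stage, when $S$ is monotone. Consider a stage at gap $g$, before which $S(g)$ is minimal. If $b=g$, then $S(b)\le S(a)+D_b$ afterwards. If $b<g$, the triple $(a,b,g)$ gives $S(b)\le S(a)+D_b$ beforehand, and the stage does not change $S(b)-S(a)$. If $b>g$, use the triple $(g,b,b')$ in the same way.

Reflecting the lattice and changing all signs gives the mirror images. ∎

Write $\varphi^\mu$ for $\varphi_j$ when $\mu_j=\mu$. For fixed errors, $\varphi^\mu(a)$ is non-decreasing in $a$ and non-increasing in $\mu$. By symmetry, $\psi_j$ has the law of $\varphi^{-\mu_j}$. Put

$$f(a)=\sum_{0\le i<a}\frac1{i+1/2}.$$

Then $0\le f(a)-\log(a+1)\le2$, and $f(2a)-f(a)\ge\frac12$ for $a\ge1$.

LEMMA 2. *Let $a,b\ge1$.*

(i) *The variable $\xi=f(\varphi^0(a))-f(a)$ satisfies $E\xi=0$, $Ee^{|\xi|/4}\le C$ and $E\xi^2\le\pi^2$, and $E\xi^2\to\pi^2$ as $a\to\infty$. The events $\varphi^0(a)\ge2a$ and $\varphi^0(a)\le a/4$ each have probability at least $c$. Also $P[\varphi^0(a)\ge b]\le2\sqrt{a/b}$.*

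(ii) *For $\mu>0$,*

$$E\varphi^\mu(\infty)\le C\mu^{-2},\tag{3}$$

$$P[\varphi^\mu(a)<b]-P[\varphi^0(a)<b]\le C\mu\sqrt b.\tag{4}$$

*For $0<\mu\le1$,*

$$E\varphi^\mu(a)\le C\mu^{-2}\min(1,\mu\sqrt a),\tag{5}$$

$$P[\varphi^{-\mu}(b)=\infty]\ge c\min(1,\mu\sqrt b).\tag{6}$$

(iii) *For each $\gamma>0$ and all sufficiently small $\mu>0$, a walk with drift $\mu$ has a gate $k\le\gamma/\mu^2$ with probability at least $c_\gamma$.*

PROOF. Let $p_k$ and $q_k$ be the probabilities that the first $k$ terms of the walk $W$ are all positive and all negative, respectively. Sparre Andersen's theorems [6, XII.7–8] state that exactly $k$ of the first $t$ terms are positive with probability $p_kq_{t-k}$, and that

$$\sum_{k\ge0}p_ks^k=\exp\sum_{k\ge1}\frac{s^k}{k}P[W(k)>0],\qquad 0\le s<1,\tag{7}$$

with the corresponding identity for $q$. Taking $t=a+b-1$ gives

$$P[\varphi(a)\ge b]=\sum_{k<a}p_kq_{t-k},\qquad P[\varphi(a)<b]=\sum_{i<b}q_ip_{t-i}.\tag{8}$$

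(i) When $\mu=0$ we have $p_k=q_k=u_k=4^{-k}\binom{2k}k$. Here $u_k\le(k+1)^{-1/2}$ and $\sum_{k<a}u_k=2au_a$, so (8) gives the tail bound.

Let $\omega$ have the Beta$(\frac12,\frac12)$ law, and perform Bernoulli trials with success probability $\omega$. The probability of $k$ successes in $t$ trials is $u_ku_{t-k}$. By (8), $\varphi^0(a)$ is therefore distributed as the number of failures before the $a$th success.

Let $\zeta=\log\{(1-\omega)/\omega\}$. It has density $\{2\pi\cosh(x/2)\}^{-1}$, mean zero and variance $\pi^2$. Given $a$ successes and $b$ failures, $\omega$ is Beta$(a+\frac12,b+\frac12)$, and the conditional mean of $\zeta$ is

$$(\Gamma'/\Gamma)(b+\tfrac12)-(\Gamma'/\Gamma)(a+\tfrac12)=f(b)-f(a).$$

Thus $\xi$ is the conditional mean of $\zeta$ given the trials up to the $a$th success. Jensen's inequality and martingale convergence give the moment statements. The two events have positive probability for each $a$, and their probabilities have positive limits because $\varphi^0(a)/a\to e^\zeta$ in distribution.

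(ii) The third moment gives $P[W(k)<0]\le\min\{1,C(\mu^2k)^{-3/2}\}$. Summation yields (3).

By the local limit theorem for bounded densities, the density of $W(k)$ is at most $C_0k^{-1/2}$. Hence $P[W(k)>0]\le\frac12+C_0\mu\sqrt k$. Differentiating (7) gives

$$tp_t=\sum_{k=1}^tP[W(k)>0]\,p_{t-k}\le(\tfrac12+C_0\mu\sqrt t)\sum_{i<t}p_i .$$

By induction, $p_t\le u_t+8C_0\mu$ as long as $C_0\mu\sqrt t\le\frac14$. Since $p_t$ is non-increasing, $p_t\le u_t+C\mu$ for every $t$. Also $q_t\le u_t$. The second formula in (8) now gives (4).

For $\mu\le1$, the identity for $q$ and the bound $P[W(k)<0]\le\min\{\frac12,\sigma^2/(\mu^2k)\}$ give $Q=\sum q_k\le C/\mu$. Since $q_k$ is non-increasing, (8) yields

$$E\varphi^\mu(a)\le Q\sum_{k<a}p_k\le C\mu^{-1}(\sqrt a+\mu a).$$

Together with (3), this proves (5).

The left side of (6) equals $P[\varphi^\mu(\infty)<b]$. By (8) this is $p_\infty\sum_{i<b}q_i$, and letting $b\to\infty$ shows that $p_\infty=1/Q$. Summing $\sum_kp_kq_{t-k}=1$ over $t<b$ gives $b\le(\sum_{k<b}p_k)(\sum_{i<b}q_i)$. The probability is thus at least $c\mu b/(\sqrt b+\mu b)$.

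(iii) Let $k_0=\lceil\gamma/(2\mu^2)\rceil$. Suppose that $W(k)>0$ for all $k\ge k_0$ and that $W(k)>W(k_0)$ for all $k>\gamma/\mu^2$. Then the minimizer of $W$ on $[k_0,\infty)$ is a gate of the required kind. Apply Donsker's theorem to $\mu W(t/\mu^2)$, controlling large $t$ by the Hájek–Rényi inequality. The probability of this event tends to that of the corresponding event for $\sigma B_t+t$, where $B$ is standard Brownian motion, and the limit is positive. ∎

Let $\Phi(x)=x+1-e^{-x/8}$ for $x\ge0$, and let $\Phi(x)=0$ for $x<0$. For an integer $M\ge1$ put

$$H_M(a)=\Phi(f(M)-f(a)),\qquad H_M(\infty)=0,\qquad G(a)=\Phi(f(a)).$$

Thus $H_M(a)$ measures, on a logarithmic scale, how far $a$ lies below $M$.

LEMMA 3. *There are constants $\kappa\in(0,\frac12)$, $a_0$ and $C_1$ such that the following hold for $a\ge1$.*

(i) *Let $-\infty<\mu\le2M^{-1/2}$ and $\Delta=H_M(\varphi^\mu(a))-H_M(a)$. Then $E\Delta\le C_1$. If $a<\kappa M$, then $E\Delta\le0$ and $P[\Delta\le-\frac12]\ge c$.*

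(ii) *Let $\Delta=G(\varphi^0(a)+1)-G(a)$. Then $E\Delta\le C_1$. If $a>a_0$, then $E\Delta\le0$ and $P[\Delta\le-\frac12]\ge c$.*

PROOF. Since $E\xi=0$ and $P[\xi\ge\frac12]\ge c$, we have $Ee^{\pm\xi/8}\ge1+c$. Also $\Phi(y)\le y+1-e^{-y/8}+Ce^{-y/4}$ for all real $y$. Hence

$$E\Phi(x\pm\xi)\le\Phi(x)-ce^{-x/8}+Ce^{-x/4},\qquad x\ge0.\tag{9}$$

In (i), monotonicity allows us to take $\mu\ge0$. Let $a\le M$. We have $0\le H_M(b-1)-H_M(b)\le C/b$. Summation by parts, (4) and the tail bound in Lemma 2(i) give

$$EH_M(\varphi^\mu(a))-EH_M(\varphi^0(a))\le\sum_{b=1}^M\frac Cb\min\Big(\sqrt{b/M},\sqrt{a/b}\Big)\le C(a/M)^{1/4}.$$

By (9), $E\Delta\le-c(a/M)^{1/8}+C(a/M)^{1/4}$. By (4), $P[\varphi^\mu(a)\ge2a]\ge c-C\sqrt{a/M}$. These prove the assertions for $a<\kappa M$ if $\kappa$ is small. For $a\ge\kappa M$ we have $E\Delta\le EH_M(\varphi^\mu(\lceil\kappa M\rceil))\le C_1$.

In (ii), $G(b+1)-G(b)\le Ce^{-f(b)/4}$, so (9) gives $E\Delta\le-ca^{-1/8}+Ca^{-1/4}$. For large $a$, the event $\varphi^0(a)\le a/4$ implies $\Delta\le-\frac12$. ∎

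LEMMA 4. *Let $H_i\ge0$ be an adapted sequence with $H_0$ constant, let $E_i$ be adapted events, and let $\tau$ be a stopping time. Suppose that, for $i<\tau$, the increment $H_{i+1}-H_i$ has conditional mean at most $C_1I_{E_i}$. Suppose that off $E_i$ it is at most $-\frac12$ with conditional probability at least $c$. If $E\sum_{i<\tau}I_{E_i}\le v$, then for $b>0$ and $t\ge1$,*

$$P[H_i\ge b\text{ for some }i\le\tau]\le\frac{H_0+C_1v}b,\qquad P[\tau\ge t]\le\frac{C(H_0+v)}{\sqrt t}.$$

*If also $H_i\le\Lambda$ for all $i$, where $\Lambda\ge1$, then $E\tau\le C\Lambda(H_0+v)$.*

PROOF. The first bound follows by optional stopping of $H_i-C_1\sum_{k<i}I_{E_k}$.

For $b\ge1$, let $\tau_b$ be the first time that $H_i>b$. Let $q(x)=x(2b-x)$ on $[0,b]$ and $q(x)=b^2$ beyond. This function is concave and non-decreasing. Before $\tau\wedge\tau_b$, the conditional mean increment of $q(H_i)$ is at most $-c/4+CbI_{E_i}$. Hence $E(\tau\wedge\tau_b)\le Cb(H_0+v)$. Taking $b=\Lambda$ gives the last assertion. Taking $b=\sqrt t$, and using Markov's inequality and the first bound, gives the second. ∎

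We shall often use the following consequence. If $\tau=i+1$ has conditional probability at least $c$ on $E_i\cap\{i<\tau\}$, then $v=C$ is permissible. A chain defined for only $k$ steps is understood to be stopped at step $k$ at the latest.

The *lower* and *upper null chains* move on the positive integers by $Z\mapsto\varphi^0(Z)\vee1$ and $Z\mapsto\varphi^0(Z)+1$, respectively, with an independent copy of $\varphi^0$ at each step.

LEMMA 5. *Let $Y_i=f(Z_i)$, where $Z$ is either null chain.*

(i) *There is a martingale $V$, with $V_0=0$ and increments of variance at most $\pi^2$, such that for every $y\ge0$,*

$$Y_j\le\max\Big(Y_0+V_j,\ y+V_j-\min_{i\le j}V_i\Big)+Cje^{-y}.\tag{10}$$

(ii) *If $s\to\infty$ and $Y_0/s\to u$, then $s^{-1}Y_{\lfloor ts^2/\pi^2\rfloor}$ converges weakly, as a process, to $|u+B_t|$.*

(iii) *Let $Y_0\le\ell$. The upper chain reaches $Y\ge\ell$ before its next visit to $1$ with probability at most $(Y_0+C)/\ell$. The lower chain reaches $Y\ge\ell$ before visiting $1$ with probability at least $(Y_0-C)/\ell$. The time for the upper chain to visit $1$, and the time for the lower chain to reach $Y\ge\ell$, each exceed $t$ with probability at most $C\ell/\sqrt t$.*

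PROOF. We have $Y_{i+1}=Y_i+\xi_{i+1}+\eta_{i+1}$, where $\xi_{i+1}$ is as in Lemma 2(i) and $0\le\eta_{i+1}\le Ce^{-Y_{i+1}}$. Put $V_j=\sum_{i\le j}\xi_i$. Splitting at the last $i\le j$ with $Y_i\le y$, if there is one, gives (10). Since $\eta_i$ and $Y_i$ are non-negative, we also have

$$Y_j\ge\max\Big(Y_0+V_j,\ V_j-\min_{i\le j}V_i\Big).$$

Take $y=\sqrt s$. For $j=O(s^2)$, these bounds put $Y_j$ within $o(s)$ of the Skorokhod reflection of $Y_0+V$, and give $EY_j=O(s)$.

Fix $L$, and let $q(0)=q'(0)=0$ and $q''=I_{[0,L+1]}$. The conditional mean increment of $q(Y_i)$ is non-negative, and is at least $c$ when $Y_i\le L$. Since $q(x)\le(L+1)x$, the expected time spent by $Y$ in $[0,L]$ during $O(s^2)$ steps is $O(s)$. By Lemma 2(i), the predictable variation of $s^{-1}V_{\lfloor ts^2/\pi^2\rfloor}$ tends to $t$ in probability. The increments have bounded exponential moments, so the martingale functional central limit theorem [5, Theorem 7.1.4] gives convergence to $B$. Continuity of the reflection map proves (ii).

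For (iii), apply Lemmas 3 and 4. For the upper chain use $G(Z_i)$ and $E_i=\{Z_i\le a_0\}$. On $E_i$ the next state is $1$ with probability at least $u_{a_0}$, so $v=C$.

For the lower chain choose $M$ with $f(M)=\ell+O(1)$ and $f(\lceil\kappa M\rceil)\ge\ell+2$. Use $H_M(Z_i)$, stopped when $Z_i\ge\kappa M$. Here $v=0$, $H_0\le\ell-Y_0+C$ and $H_M(1)\ge\ell$. ∎

The last lemma converts information about most stages into information about stage $n$.

LEMMA 6. *Fix $\varepsilon\in(0,\frac14)$. For each $n$ consider a run of the procedure and a non-random interval $J$ of at most $\log^4n$ gaps. Suppose that $|\mu_j|\le|J|/\sqrt n$ for all $j$ within distance $2$ of $J$. Suppose also that, with probability at least $1-\varepsilon$, $X_t\in J$ for at least $n/4$ values of $t\le n/2$. Put $k_n=\lfloor\varepsilon^4n/|J|^2\rfloor$. Then for large $n$ and every set $A$ of gaps,*

$$P[X_n\in A]\le P\big[\#\{t\le2n:X_t\in A\}>\varepsilon k_n\big]+C\varepsilon .$$

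PROOF. Put $y=\varepsilon\sqrt n/|J|$. By the density bound, the expected number of $k\le n$ with $|W_j(k)|\le2y$ is at most $Cy\sqrt n$. So, among the first $n$ stages, the expected number of double stages at gaps $g\in J$ which begin with $|T_g|\wedge|T_{g+1}|\le2y$ is at most $C\varepsilon n$. There are at most $|J|$ single stages in $J$. Hence, with probability at least $1-C\varepsilon$, at some time $t\le n/2$ we have $X_t=g\in J$, $T_g<-2y$ and $T_{g+1}>2y$.

By (1), with probability tending to one, the first $n$ errors at all sites within distance $2$ of $J$ are at most $n^{2/5}=o(y)$ in absolute value. Lemma 1(v) then gives

$$S(g')-S(g)>y\quad\text{for all }g'\ne g.$$

Let $\tau$ be the first time at which this holds for some $g\in J$. We have shown that $P[\tau>n/2]\le C\varepsilon$.

After $\tau$, the procedure stays at $g$ as long as $T_g$ and $T_{g+1}$ each move by less than $y$. Let $t_0=\lfloor\varepsilon y^2\rfloor$. The two drifts are at most $\varepsilon/y$ in absolute value. By Kolmogorov's inequality, the procedure leaves within $2t_0$ stages with probability at most $C\varepsilon$.

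For $k\le k_n\le2\varepsilon t_0$, the sums of $t_0$ and of $t_0+k$ fresh observations at either site differ in law by at most $C\varepsilon$ in total variation. Indeed, this holds for normal laws with the same means and variances, and the local limit theorem gives normal approximation in total variation.

The vector $(T_j(t))_j$ is a homogeneous Markov chain and determines $X_t$. Given the past at $\tau$, its laws at times $\tau+t_0$ and $\tau+t_0+k$ differ by at most $C\varepsilon$. On $\{\tau\le n/2\}$, apply $n-\tau-t_0$ further transitions. It follows that the laws of $X_n$ and $X_{n+k}$ differ by at most $C\varepsilon$. Averaging over $1\le k\le k_n$ proves the lemma. ∎

PROOF OF THEOREM 1. Here $K=0$. Put $s=\log n$. If site $-\lceil s^3\rceil$ has been visited, Lemma 1(ii) shows that $N_j\vee1$ dominates a lower null chain running from that site to $0$. By Lemma 5(iii), this chain exceeds $3n$ with probability tending to one. The same argument applies on the right. Thus Lemma 6 applies, for each $\varepsilon$, with $J=\{g:|g|\le\lceil s^3\rceil\}$.

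Fix $x>0$ and let $g=\lfloor xs^2/\pi^2\rfloor$. For $u\in(0,1)$ put $a=\lceil n^u\rceil$. Start lower and upper null chains $L$ and $U$ from $L_g=U_g=a$. Run them to the right using $\varphi_{g+1},\varphi_{g+2},\dots$, and to the left using $\psi_g,\psi_{g-1},\dots$. In each direction, stop a chain when it first equals $1$ at an index outside $[0,g]$. Lemma 1(i)–(iii) give the following.

* If $N_g\ge a$, then $N_j\vee1\ge L_j$ along the stopped lower chains.
* If $N_g<a$, then $N_j+1\le U_j$ along the stopped upper chains, and $X$ has not gone beyond their ends.

Call a side *large* at $u$ if its stopped lower chain reaches $f(L)\ge s+\sqrt s$. Call it *small* at $u$ if its upper chain stops within $2s^3$ steps, with $f(U)<s-\sqrt s$ throughout. These two events are disjoint and are monotone in $u$. Events on different sides are independent, since they involve different walks. Put

$$F(u)=E\Big[1-|u+B_x|\,;\ \max_{t\le x}|u+B_t|<1\Big].$$

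By Lemma 5(iii), the probabilities that the right side is large and small have lower limits at least $u$ and $1-u$. For the left side, use Lemma 5(ii) up to gap $-1$ and Lemma 5(iii) thereafter. The corresponding lower limits are at least $1-F(u)$ and $F(u)$. By disjointness, these four numbers are the limits.

Let $v_n=3s^3ne^{-\sqrt s}$. Let $E^+$ be the event that $X_t\le g$ for at most $v_n$ values of $t\le2n$. Define $E^-$ in the same way with $X_t>g$.

If the right side is large at $u$, then $N_g(3n)<a$, since otherwise some count would exceed $3n$. If the left side is also small at $u$, then $E^+$ occurs. Decomposing according to the least $i$ for which the right side is large at $i/k$ gives

$$\liminf P(E^+)\ge k^{-1}\sum_{i=1}^{k-1}F(i/k).$$

Similarly, $E^-$ occurs if the left side is large and the right side is small. Decomposing according to the greatest $i$ for which the right side is small at $i/k$ gives

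$$\liminf P(E^-)\ge k^{-1}\sum_{i=1}^{k-1}\{1-F(i/k)\}.$$

Let $k\to\infty$. Since $E^+$ and $E^-$ are disjoint for large $n$, their probabilities tend to $\int_0^1F$ and $1-\int_0^1F$. Now $v_n=o(k_n)$, so Lemma 6, applied to both half-lines, gives $P[X_n>g]\to\int_0^1F$.

With $\omega_k=(2k+1)\pi/2$, the eigenfunction expansion for Brownian motion killed at $\pm1$ is

$$F(u)=\sum_{k\ge0}2\omega_k^{-2}\cos(\omega_ku)\,e^{-\omega_k^2x/2}.$$

Its integral over $[0,1]$ is $\Pi(x)$. Negative $x$ are treated by symmetry, and $\Pi(0)=\frac12$. This proves (A).

For (B), take a fine finite grid of nonzero values of $x$, extending from $-A$ to $A$. With probability tending to one, $E^+$ or $E^-$ holds at every grid point. With probability at least $1-2\Pi(A)-o(1)$, $E^+$ holds at $-A$ and $E^-$ holds at $A$. Then two adjacent grid points enclose all but $2v_n$ of the rescaled $X_t$, $t\le2n$. Letting $A\to\infty$ completes the proof. ∎

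PROOF OF THEOREM 2. By symmetry, suppose that the start lies to the right of $\theta$. Number the sites so that $d_0\le\theta<d_1$. Then $K$ is of order $1/h$. For $j\ge1$, both $\mu_j$ and $-\mu_{1-j}$ lie between $c_1h(j-1)$ and $c_2hj$. Moreover $h+|\theta_t-\theta|$ is within constant factors of $h(1+|X_t|)$.

For integers $R=R_n\ge8$ with $Rh\to0$, put

$$\lambda=\log\frac1{Rh},\qquad\Psi(R)=e^{2\lambda}\Big(\sqrt R+\frac R\lambda\Big).$$

We shall show that $\Psi(R)$ is the time scale for settling within order $R$ sites of the root. All estimates are for large $n$.

*Step 1: distant stages.* We claim that

$$E\Big[\#\{\text{single stages}\}+\sum_{|g|\ge R}N_g(\infty)\Big]\le C\Psi(R).\tag{11}$$

Let $8\le g\le c/h$, with $c$ small, and put $M=\lceil(hg)^{-2}\rceil$. For $b\ge1$ start from $Z_{g-1}=b$, and put $Z_{j-1}=\psi_j(Z_j)\vee1$ for $g/2<j<g$. Call $b$ *admissible* unless this chain becomes infinite without having visited $1$. The admissible integers form an initial segment. Let $N^*\ge1$ be their supremum. It is independent of $W_g$, and Lemma 1(i) gives $N_{g-1}(\infty)\le N^*$.

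Lemma 3(i) applies to this chain because $\psi_j$ has the law of $\varphi^{-\mu_j}$. From a state at least $\kappa M$, the next state is infinite with probability at least $c$, by (6). Apply Lemma 4 to $H_M(Z)$, stopped when $Z=\infty$, with $v=C$. Since $H_M(1)\ge c\log M$, we obtain

$$P[N^*\ge b]\le C\{H_M(b)+1\}\Big(\frac1{\sqrt g}+\frac1{\log M}\Big).$$

By Lemma 1(i), (3) and (5),

$$EN_g(\infty)\le E\varphi_g(N^*+1)\le C\sqrt M\sum_{b=1}^M\frac{P[N^*\ge b]}{\sqrt b}\le CM\Big(\frac1{\sqrt g}+\frac1{\log M}\Big).$$

The sum over $R\le g\le c/h$ is at most $C\Psi(R)$. For the logarithmic term this is seen by splitting at $hg=\sqrt{Rh}$.

For $g>c/h$, (3) gives $EN_g(\infty)\le C(hg)^{-2}$. For $g\ge K$, Lemma 1(iii) gives the same bound for the probability that site $g+1$ is ever visited. Thus these double stages and all single stages on the right contribute at most $C/h\le C\Psi(R)$. The left side is treated in the same way, and (11) follows.

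Fix a small $\varepsilon>0$ for the next two steps.

*Step 2: the range $R\ge C_\varepsilon\lambda^2$.* We claim that, with probability at least $1-C\varepsilon$,

$$X_t\ge R\ \text{ for all }t\le c_\varepsilon\Psi(R),\qquad |X_t|\le2R\ \text{ for all }t\ge C_\varepsilon\Psi(R).\tag{12}$$

Let $t_R$ be the stage at which site $R$ is first visited. Before it $X_t\ge R$, so $Et_R\le C\Psi(R)$ by (11). Put $Z_R=1$ and $Z_j=\varphi_j(Z_{j-1})\vee1$ for $R<j\le2R$. By Lemma 1(ii), $N_j(t_R)\vee1\ge Z_j$. Take $M=\lceil(2c_2Rh)^{-2}\rceil$, so that Lemma 3(i) applies and $H_M\le C\lambda$. Let $E_j=\{Z_j\ge\kappa M\}$.

First stop the chain after $v=\lceil\varepsilon R/\lambda\rceil$ of the $E_j$ have occurred. By the last bound in Lemma 4, this fails to happen within $R$ steps with probability at most $C\lambda(\lambda+v)/R\le C\varepsilon$. When it happens,

$$t_R\ge v\kappa M\ge c_\varepsilon\Psi(R).$$

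Next stop at the first $j$ for which $E_{j-1}$ occurs and $W_j$ has a gate at most $Z_{j-1}$. Lemma 2(iii) allows $v=C$, so the failure probability is at most $C\lambda/\sqrt R\le\varepsilon$. On success, Lemma 1(iv) gives $X_t<2R$ for all $t\ge t_R$.

Finally, run the same recursion from $Z_{-2R}=1$ over $-2R<j\le-R$. These drifts are at most $-c_1Rh$. By (6) and Lemma 4, the chain becomes infinite except with probability $C\lambda/\sqrt R$. By Lemma 1(ii), site $-2R$ is then never visited. Markov's inequality for $t_R$ completes (12).

*Step 3: the range $C_\varepsilon\le R\le c_\varepsilon\lambda^2$.* We claim that, with probability at least $1-C\varepsilon$,

$$|X_t|\le C_\varepsilon R\quad\text{for all }t\ge C_\varepsilon\Psi(R),\tag{13}$$

$$\#\{t\le c_\varepsilon\Psi(R):|X_t|\le\varepsilon R\}\le CRe^{2\lambda-\sqrt R/2}.\tag{14}$$

Let $\sqrt R\le s\le\lambda$ and $a=\lceil e^{2\lambda-s}\rceil$. We compare the counts with chains started from $a$ at gap $0$.

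Suppose first that $N_0(t)<a$. Removing the drift increases $\varphi_j$ for $j\ge1$ and increases $\psi_j$ for $j\le0$. Hence $N_j(t)+1$ is bounded, in both directions, by upper null chains started from $a$. Apply (10) with $y=\lambda\le f(a)$, noting that $Re^{-\lambda}\to0$. By Doob's inequality, for $1\le k\le R$ the following holds outside an event of probability $Ck/s^2$:

$$\sum_{|j|\le k}\{N_j(t)+1\}\le CRe^{2\lambda-s/2}\quad\text{whenever }N_0(t)<a.\tag{15}$$

For the times at which $N_0(t)\ge a$, put $Z_0=a$ and $Z_j=\varphi_j(Z_{j-1})\vee1$ for $1\le j\le k$, where now $k=O(R)$. At these times $N_j(t)\ge Z_j$ until the chain visits $1$. Define

$$M_j=\lceil(c_2hj)^{-2}\rceil,\qquad \tilde H_j=H_{M_{j+1}}(Z_j),\qquad E_j=\{Z_j\ge\kappa M_{j+1}\}.$$

Since $M_j$ is non-increasing, Lemma 3(i) shows that $\tilde H$ satisfies the increment conditions of Lemma 4. We have $\tilde H_0\le s+2\log R+C\le Cs$, while $\tilde H_j\ge\lambda$ when $Z_j=1$. So, for any stopping time $\tau$ with $v\le Cs$,

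$$P[\tau\ge k,\text{ or }Z\text{ visits }1\text{ by time }\tau]\le Cs\big(k^{-1/2}+\lambda^{-1}\big).\tag{16}$$

The same holds on the left.

To prove (13), take $s=A\sqrt R$, where $A=\lceil1/\varepsilon\rceil$. Use (15) with $k=R$, together with (11). With probability at least $1-C\varepsilon$, every $t$ with $N_0(t)<a$ is less than $C_\varepsilon\Psi(R)$.

Let $\tau$ be the first $j$ for which $E_{j-1}$ occurs and $W_j$ has a gate at most $Z_{j-1}$. The event $E_0$ does not occur when $R$ is large, and $\mu_j^2M_j\ge c$ for $j\ge2$. Lemma 2(iii) therefore allows $v=C$. With $k=A^4R$, the right side of (16) is at most $C\varepsilon$, provided the constant in $R\le c_\varepsilon\lambda^2$ is small enough. Lemma 1(iv) and its mirror image now give $|X_t|\le A^4R$ as soon as $N_0(t)\ge a$. This proves (13).

To prove (14), take $s=\sqrt R$ and $k=A^2R$ in (16), and stop after $v=\lceil\sqrt R\rceil$ of the $E_j$ have occurred. With probability at least $1-C\varepsilon$, the inequality $N_0(t)\ge a$ forces

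$$t\ge v\kappa M_k\ge c_\varepsilon\Psi(R).$$

At earlier times (15) applies with $k=\lfloor\varepsilon R\rfloor$. This proves (14).

*Step 4: proof of* (A). In terms of $r=Rh$,

$$\Psi(R)=h^{-1/2}r^{-3/2}+\frac1{hr\log(1/r)}.\tag{17}$$

Both terms decrease in $r$ for small $r$. For fixed $A>0$, the first equals $nA^{-3/2}$ at $r=An^{-2/3}h^{-1/3}$. The second is asymptotic to $n/A$ at $r=A/(nh\log nh)$. Also $n^{-1/2}\le\rho_n\to0$.

It suffices to prove boundedness in probability along a further subsequence of any subsequence. We may therefore assume that $\rho_n/\{h\log^2(1/\rho_n)\}$ tends to a limit $\chi\in[0,\infty]$.

For the upper bound take $R=\lceil A\rho_n/h\rceil$, with $A$ large and fixed. Then $\Psi(R)\le3n/A$. If $\chi>0$, Step 2 applies, and if $\chi=0$, Step 3 applies. For $A$ sufficiently large, (12) or (13) gives $\sup_{t\ge n}|X_t|\le C_\varepsilon R$ with probability at least $1-C\varepsilon$.

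The lower bound is trivial if $\rho_n/h$ is bounded, so assume $\rho_n/h\to\infty$. One of the last two terms in $\rho_n$ is then at least $\rho_n/3$. Take $R=\lceil\alpha\rho_n/h\rceil$, with $\alpha$ small and fixed. Then $R\to\infty$, and by (17),

$$n/(4\alpha)\le\Psi(R)\le3n\alpha^{-3/2}.$$

If $\chi=\infty$ and $\alpha$ is small enough, (12) gives $X_n\ge R$ with probability at least $1-C\varepsilon$.

If $\chi<\infty$, choose $\alpha$ so small that Step 3 applies and (14) covers all $t\le2n$. Let $J=\{g:|g|\le A\rho_n/h\}$. For $A$ large, (11) and Markov's inequality give the occupation hypothesis of Lemma 6. The size of $J$ is of order $R$, and $R\le\lambda^2\le\log^2n$. The drifts near $J$ are at most $Ch|J|$ in absolute value, and $h\sqrt n\to0$ because $n\le\Psi(R)\le2h^{-2}R^{-3/2}$. Thus Lemma 6 applies.

Its $k_n$ is of order $n/R^2$, that is, of order $e^{2\lambda}R^{-3/2}$. The right side of (14) is therefore $o(k_n)$. We conclude that $P[|X_n|\le\varepsilon R]\le C\varepsilon$, which completes (A).

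*Step 5: proof of* (B). Now $|\mu_j|\ge c_wh(|j|+1)$ for all $j$. By (3) and the bound on single stages in Step 1, only $O_P(h^{-2})=o_P(n)$ stages are not double stages at gap $0$. Let $\bar y_0,\bar y_1$ be the sample means at sites $0$ and $1$. By Kolmogorov's inequality, they differ by $o_P(n^{-1/2})$ from $W_0(n)/n$ and $W_1(n)/n$.

In particular, $-T_0$ and $T_1$ are positive and of order $nh$, while $D_{-1}$ and $D_1$ are $O_P(n^{2/5})$. By Lemma 1(v), $X_n=0$ with probability tending to one.

On this event, $m_n(d_1)$ is the least of the averages of the observations over sites $1,\dots,j$. By Lemma 1(v), each corresponding sum is at least $T_1-D_1$. Each involves only $O_P(h^{-2})$ observations outside site $1$. Hence

$$m_n(d_1)=\bar y_1+O_P\{n^{-3/5}+(nh)^{-1}\}=\bar y_1+o_P(n^{-1/2}),$$

and similarly at $d_0$. With $w_n=(\theta-d_0)/h$, interpolation gives

$$\theta_n-\theta=-h\,\frac{(1-w_n)m_n(d_0)+w_nm_n(d_1)}{m_n(d_1)-m_n(d_0)}.$$

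The denominator is $\beta h(1+o_P(1))$, and $(1-w_n)\mu_0+w_n\mu_1=O(h^2)=o(n^{-1/2})$. The central limit theorem for the independent walks $W_0$ and $W_1$ finishes the proof. ∎

**4. Remarks.** A) Mukerjee's argument for efficiency was that only finitely many observations are taken far from the root. Under the assumptions of Theorem 2, (11) bounds their number. For $8h\le r\to0$, the expected number taken at distance more than $r+2h$, over an infinite run, is at most a constant times (17).

B) In Theorem 2(B), $n$ stages use about $2n$ observations. The variance per observation is thus $2\{w^2+(1-w)^2\}$ times the value $\sigma^2/\beta^2$ attained by optimally tuned stochastic approximation [11]. This factor lies in $[1,2)$, and no knowledge of $\beta$ or $\sigma$ is used. By Theorem 2(A), however, $\sqrt n|\theta_n-\theta|\to\infty$ in probability when $h\sqrt n\to0$. This supports the advice in [12] to begin with a coarser grid.

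C) Theorem 1(B) gives a rigorous instance, for this procedure and continuous errors, of the settling reported in [14]. On the scale of its own displacement, a run appears to have converged even though the data contain no signal.

D) There is no fixed environment in Theorem 1, since the proportion of positive terms in a symmetric walk does not converge. The beta variable in Lemma 2 represents the law of $\varphi^0(a)$ for one $a$ at a time. We make no claim that joint laws at several times agree with those of Sinai's walk.

E) Symmetry of the errors gives the exact identity $Ef(\varphi^0(a))=f(a)$. The density excludes ties and is used in Lemmas 2 and 6. Asymmetric errors and the binary responses of bio-assay are not covered by the theorems.
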